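\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal A}
\newcommand{\Obs}{\mathcal O}
\newcommand{\dm}{\mathbf d}
\newcommand{\du}[1]{{\boldsymbol d^{#1}}}
\newcommand{\x}{\boldsymbol x}
\newcommand{\y}{\boldsymbol y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\runin}[1]{\par\vspace{1ex}\noindent\textbf{#1.}}

\begin{document}

\title{\bf A One-Choice Test for\\ Time Consistent Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent whose discount function depends on its age may abandon its own plans.
Lattimore and Hutter proved that this never happens exactly when every later
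discount vector is a multiple of what remains of the first. We give a simpler
proof. Normalise the discount vectors of two ages and offer them to the agent as
reward streams. Each age chooses its own vector, so the ages agree only if the
normalised vectors are equal. This single choice replaces the comparison of
pairs of time-steps, the induction joining the pairs, and the separate treatment
of zero entries. It also shows exactly how the theorem depends on tie-breaking.
\end{abstract}

{\small\tableofcontents}

\begin{center}\small
\textbf{Keywords}\\
General discounting; time-consistency; spherical scoring rule.
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

When can an agent rely on its future self to carry out a plan? Suppose that at
age $k$ it values a stream of rewards at $\sum_{t\ge k} d^k_t r_t$. If the
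weights $d^k_t$ are merely rescaled as $k$ grows, then its ranking of the
remaining options never changes. The main theorem of Lattimore and Hutter
\cite[Theorem~13]{LH11} says that any other change of weights leads to a change
of plan in some environment.

Their theorem extends the result of Strotz \cite{Str55}, which singles out
geometric discounting among weights that depend only on the delay $t-k$. The
characterisation also appears in the journal version \cite{LH14}. Drouhin
\cite{Dro19} proves a related separability criterion in a continuous-time
consumption model. Amin and Singh \cite[Theorem~3]{AS16} prove an analogue in
which the reward vector of a finite Markov decision process, rather than the
discount vector, is identified from optimal behaviour.

The simplest earlier proof known to us is the one in \cite{LH11} (we have not
had access to the full text of \cite{LH14}). Its non-trivial direction has four
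steps.
\begin{enumerate}
\item For each age $k$, each pair of later time-steps and each pair of rewards,
the agent is offered one reward or the other. Consistency gives an equivalence
between two linear inequalities.
\item An argument with angles in the plane shows that the weights of ages $1$
and $k$ are proportional on that pair of time-steps.
\item The constant could depend on the pair, so an induction along the positive
weights shows that it does not.
\item The zero weights are treated separately.
\end{enumerate}

We use one choice per age instead. The two options are the two discount vectors
themselves, normalised to length one. Unless they are equal, each age chooses
its own. All time-steps are compared at once, so there is nothing to join
together, and zero entries play no special role. The constant of
proportionality comes out as a ratio of two lengths.

Paying someone a normalised copy of a vector in order to learn that vector is
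an old idea. It is the spherical scoring rule for probability forecasts; see
\cite{GR07}, and \cite{FKKV12} for scoring rules viewed as truthful mechanisms.
Our contribution is its use as a test of time-consistency. The easy direction
is the same scaling argument as in \cite{LH11}. No result from any of these
papers is assumed.

We begin by recalling the model (Section~2) and trying the test on some familiar
discount functions (Section~3). The proof follows, together with a short
supplement on ties (Section~4). We close with remarks on what was used
(Section~5).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Problem Setup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The model is that of \cite{LH11}. At each time $t=1,2,\dots$ the agent takes an
action $a_t\in\A$ and gets a reward $r_t\in[0,1]$ and an observation
$o_t\in\Obs$. The sets $\A$ and $\Obs$ are finite, and there are at least two
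actions. The record of the first $t-1$ steps is the \emph{history} $h_{<t}$. An
\emph{environment} specifies, for each $h_{<t}$ and $a_t$, the reward $r_t$ and
the distribution of $o_t$. A \emph{policy} $\pi$ maps histories to actions, and
$\Pi$ is the set of all policies. For $i\ge t$ we write $R^\pi(h_{<t})_i$ for
the expectation of $r_i$ when $\pi$ is followed from $h_{<t}$.

\begin{definition}[Discount Matrix]\label{def:matrix}
A \emph{discount matrix} $\dm$ consists of one \emph{discount vector}
$\du k=[d^k_1,d^k_2,\dots]\in[0,1]^\infty$ for each age $k\ge1$, such that
$d^k_t>0$ for some $t\ge k$.
\end{definition}

Discount vectors need not be summable or monotone, and may contain zeros.

\begin{definition}[Value]
The value of $\pi$ at $h_{<t}$, as judged at age $k$, is
\[
V^\pi_{\du k}(h_{<t}):=\sum_{i\ge t} d^k_i\,R^\pi(h_{<t})_i .
\]
\end{definition}

As in \cite{LH11}, only environments with the following property are admitted.
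Here $P(h_{<t}\mid\pi)$ is the probability that $\pi$ produces $h_{<t}$.

\begin{assumption}\label{ass:tail}
$\sum_{h_{<t}}P(h_{<t}\mid\pi)\,V^\pi_{\du k}(h_{<t})\to0$ as $t\to\infty$, for
every $\pi$ and $k$.
\end{assumption}

Ties between optimal policies are settled in \cite{LH11} by an arbitrary rule.
We spell this out.

\begin{definition}[Optimal Action]\label{def:opt}
Fix any rule $\tau$ which, given a history $h$ and a non-empty set
$S\subseteq\Pi$, selects a policy $\tau(h,S)\in S$. Then $\pi^*_{\du k}(h)$ is
the action taken at $h$ by $\tau(h,S)$, where $S$ is the set of policies
maximising $V^\pi_{\du k}(h)$. (If $S$ is empty, put $\pi^*_{\du k}(h):=\bot$.)
The \emph{default action} at $h$ is the one obtained when all policies tie, that
is, when $S=\Pi$.
\end{definition}

\begin{definition}[Time Consistency]\label{def:tc}
$\dm$ is \emph{time-consistent} if
$\pi^*_{\du k}(h_{<t})=\pi^*_{\du j}(h_{<t})$ in every environment, for every
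history $h_{<t}$ and all $j,k\le t$.
\end{definition}

Other ways of handling ties are covered after the main proof.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

These examples motivate the construction. The proof does not depend on them.

\runin{Horizon Two}
Let $d^k_t=1$ for $t\in\{k,k+1\}$ and $d^k_t=0$ otherwise. On time-steps $2$ and
$3$, age $1$ has weights $[1,0]$ and age $2$ has weights $[1,1]$. At time $2$,
offer a choice between the unit reward vectors $[1,0]$ and $[1,1]/\sqrt2$. Age
$1$ values them at $1$ and $1/\sqrt2$, and plans to take the first. Age $2$
values them at $1$ and $\sqrt2$, and takes the second.

\runin{No Discounting}
The vector $[1,1,1,\dots]$ has infinite Euclidean length. To normalise such
vectors we will give time-step $t$ the weight $4^{-t}$ when measuring length,
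and multiply the $t$th reward by the same factor. This also secures
Assumption~\ref{ass:tail}.

\runin{Horizon One}
Let $d^k_t=1$ for $t=k$ and $d^k_t=0$ otherwise. Age $1$ is indifferent to
everything from time $2$ on, so it plans to take the default action there. Age
$2$ departs from this plan if another action pays more. For this reason we will
attach the stream of age $1$ to the default action.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}[Characterisation; Lattimore and Hutter]\label{thm:main}
For any discount matrix $\dm$, these two conditions are equivalent.
\begin{enumerate}
\item $\dm$ is time-consistent.
\item For every $k$ there is an $\alpha_k\in\mathbb R$ with
$d^k_t=\alpha_k d^1_t$ for all $t\ge k$.
\end{enumerate}
\end{theorem}

The environment used to test age $k$ is drawn below, with rewards on the edges.
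The only action that matters is the one at time $k$.

\begin{center}
\begin{tikzpicture}[->,>=stealth,semithick,font=\scriptsize,
  st/.style={circle,draw,minimum size=0.5cm,inner sep=0pt}]
\node[st] (s) at (0,0) {$\mathcal S$};
\node (e) at (1.4,0) {$\cdots$};
\node[st] (h) at (2.8,0) {$h$};
\node[st] (u1) at (4.8,0.7) {};
\node[st] (u2) at (7.6,0.7) {};
\node (u3) at (9,0.7) {$\cdots$};
\node[st] (l1) at (4.8,-0.7) {};
\node[st] (l2) at (7.6,-0.7) {};
\node (l3) at (9,-0.7) {$\cdots$};
\draw (s) -- node[above] {$0$} (e);
\draw (e) -- node[above] {$0$} (h);
\draw (h) -- node[above,sloped] {$4^{-k}x_k$} (u1);
\draw (h) -- node[below,sloped] {$4^{-k}y_k$} (l1);
\draw (u1) -- node[above] {$4^{-k-1}x_{k+1}$} (u2);
\draw (l1) -- node[below] {$4^{-k-1}y_{k+1}$} (l2);
\draw (u2) -- (u3);
\draw (l2) -- (l3);
\end{tikzpicture}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:main}]
$2\Longrightarrow1$: Definition~\ref{def:matrix} forces $\alpha_k>0$, and
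$V^\pi_{\du k}(h_{<t})=\alpha_kV^\pi_{\du 1}(h_{<t})$ for $k\le t$. So all ages
$k\le t$ have the same maximisers at $h_{<t}$, and select the same action.

\medskip\noindent
$1\Longrightarrow2$: Fix $k$ and discard all coordinates $t<k$. For bounded
sequences let
$\ip{\boldsymbol u}{\boldsymbol v}:=\sum_{t\ge k}4^{-t}u_tv_t$, with
corresponding norm $\norm{\cdot}$. Note that $\norm{\du k}>0$, and put
\[
\x:=\du 1/\norm{\du 1}\quad(\x:=0\text{ if }\norm{\du 1}=0),
\qquad
\y:=\du k/\norm{\du k}.
\]
Let $h$ be a history of length $k-1$ with zero rewards and a constant
observation, and let $a$ be the default action at $h$. Consider the environment
that always gives this observation, pays nothing before time $k$, and at each
time $t\ge k$ pays
\[
4^{-t}x_t\quad\text{if }a_k=a,
\qquad\qquad
4^{-t}y_t\quad\text{if }a_k\ne a.
\]
Since $\norm\x,\norm\y\le1$, we have $0\le x_t,y_t\le2^t$. So the $t$th reward
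lies in $[0,2^{-t}]$, and Assumption~\ref{ass:tail} holds. The value
$V^\pi_{\du j}(h)$ is $\ip{\du j}{\x}$ if $\pi(h)=a$, and $\ip{\du j}{\y}$
otherwise.

Suppose that $\x\ne\y$. Then $g:=1-\ip\x\y\ge\frac12\norm{\x-\y}^2>0$, and
\begin{equation}\label{eq:gap}
\ip{\du 1}{\x-\y}=\norm{\du 1}\,g\ge0,
\qquad
\ip{\du k}{\y-\x}=\norm{\du k}\,g>0 .
\end{equation}
By the first inequality $\pi^*_{\du 1}(h)=a$, as $a$ wins a tie. By the second
$\pi^*_{\du k}(h)\ne a$, contrary to time-consistency. Hence $\x=\y\ne0$, which
is condition 2 with $\alpha_k=\norm{\du k}/\norm{\du 1}$.
\end{proof}

One may prefer to define time-consistency without a rule $\tau$, by asking that
the \emph{sets} of optimal policies (or actions) agree. The same proof applies.
Condition 2 was shown to give equal sets, and by \eqref{eq:gap}, if $\x\ne\y$
then taking $a$ is optimal at age $1$ but not at age $k$.

The theorem does need some convention on ties. If different ages could use
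different rules, then even geometric discounting could fail
Definition~\ref{def:tc} in the environment with no rewards. If the rule could
inspect the rewards, then it could always pick the first action with the largest
immediate reward in the Horizon One example. That matrix would then pass
Definition~\ref{def:tc}, although $d^2_2=1$ and $d^1_2=0$.

Our test also settles the most permissive reading, in which ties may be broken
in whatever way favours agreement. Call $\dm$ \emph{weakly consistent} if, in
every environment and at every $h_{<t}$ where each of $\du 1,\dots,\du t$ has an
optimal policy, these policies can be chosen to take the same action at
$h_{<t}$.

\begin{proposition}[Unrestricted Ties]\label{prop:weak}
$\dm$ is weakly consistent if and only if for all $j\le k$ there is a
$\beta_{jk}\ge0$ with $d^j_t=\beta_{jk}d^k_t$ for all $t\ge k$. If $\du 1$ has
infinitely many positive entries, this is equivalent to condition 2 of
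Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
If the $\beta_{jk}$ exist, then a policy optimal for $\du t$ at $h_{<t}$ is
optimal there for every $\du j$ with $j\le t$. Conversely, let $\dm$ be weakly
consistent and $j\le k$. If $\du j$ vanishes from time $k$ on, take
$\beta_{jk}=0$. Otherwise use the environment above with $\du j$ in place of
$\du 1$. Each age assigns at most two different values to policies at $h$, so
optimal policies exist. If $\x\ne\y$, then both inequalities in \eqref{eq:gap}
are strict, so ages $j$ and $k$ have no optimal action in common. Hence $\x=\y$,
and $\beta_{jk}=\norm{\du j}/\norm{\du k}$ works.

For the last claim, infinitely many positive entries in $\du 1$ force
$\beta_{1k}>0$, and we take $\alpha_k=1/\beta_{1k}$. In the other direction take
$\beta_{jk}=\alpha_j/\alpha_k$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
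\section{Discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\runin{Summary}
Whether ages $1$ and $k$ agree in all environments is decided by one binary
choice in one explicit deterministic environment. The whole comparison is
Equation~\eqref{eq:gap}. It also measures the disagreement: in that environment,
age $k$ gains at least $\frac12\norm{\du k}\,\norm{\x-\y}^2$ by dropping the plan
made at age $1$.

\runin{Assumptions}
Three comments on what the proof uses.
\begin{enumerate}
\item We do not use the existence theorem for optimal policies in \cite{LH11}.
One direction shows that two sets of maximisers are equal, and the other
involves only two reward streams.
\item Nothing is assumed about the zeros of $\du 1$. The induction in
\cite{LH11} runs along an infinite sequence of positive entries of $\du 1$. Here
the existence of such a sequence is a consequence, since $\x\ne0$ for every $k$.
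\item The environments in \cite{LH11} pay rewards at only two time-steps, and our
argument shows that these suffice too. Fix $s\ge k$ with $d^k_s>0$. For any
$t\ge k$, keep only the coordinates $s$ and $t$ in the inner product and pay zero
at all other times. The conclusion $\x=\y$ then gives $d^1_s>0$ and
$d^k_t=(d^k_s/d^1_s)\,d^1_t$.
\end{enumerate}

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Table of Notation}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

{\small
\begin{tabular}{|l|p{9.5cm}|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\dm$, $\du k$, $d^k_t$ & Discount matrix, its vector for age $k$, and the weight
age $k$ puts on time $t$\\
$h_{<t}$ & History of the first $t-1$ steps\\
$V^\pi_{\du k}(h)$ & Value of policy $\pi$ at $h$, judged at age $k$\\
$\tau$, $\pi^*_{\du k}(h)$ & Tie-breaking rule, and the action age $k$ selects
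for $h$\\
$\ip{\cdot}{\cdot}$, $\norm{\cdot}$ & Inner product and norm with weights
$4^{-t}$ on the times $t\ge k$\\
$\x$, $\y$ & Normalised discount vectors of ages $1$ and $k$\\
\hline
\end{tabular}
}

\end{document}
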